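\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\supp{{\rm supp}}
\def\Ba{{\bf a}}
\def\Be{{\bf e}}
\def\Bt{{\bf t}}
\def\Bu{{\bf u}}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\def\cA{{\cal A}}
\def\cF{{\cal F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A hyperplane argument for\\ indispensable monomials of toric ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoki, Takemura and Yoshida proved that a monomial occurs in every system of
binomial generators of a homogeneous toric ideal if and only if it is a minimal
multi-element. We prove both implications by one chain of equivalences. The
elements of the ideal in which a given multi-element does not occur form a
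hyperplane, and a hyperplane generates the ideal unless it is an ideal itself.
The same argument determines the monomials that occur in every generating set
of an arbitrary ideal of a polynomial ring over a field.
\end{abstract}

\section{Introduction}

Exact tests for contingency tables are often carried out by a random walk on the
tables with a given sufficient statistic. Diaconis and Sturmfels \cite{DS}
showed that the sets of moves that make all such walks connected, the Markov
bases, correspond to systems of binomial generators of a toric ideal. Minimal
Markov bases need not be unique, so one asks what they have in common. For
binomials this question was studied by Takemura and Aoki \cite{TA} and by Ohsugi
and Hibi \cite{OH1,OH2}. Aoki, Takemura and Yoshida \cite{ATY} raised it for
monomials, and called a monomial {\em indispensable} if it occurs in every
system of binomial generators. The notion has recently been used by Mori and
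Ohsugi \cite{MO} to characterize quadratic generation for edge polytopes and cut
polytopes.

The main theorem of \cite{ATY}, Theorem 3.1 there, concerns a homogeneous toric
ideal. It states that the indispensable monomials are the monomials that are
minimal under divisibility among those not alone in their fiber. The original
proof depends on the description in \cite{TA} of all minimal Markov bases by
spanning trees. The shortest proof that we know of in the literature is due to
Charalambous, Katsabekis and Thoma \cite[Proposition 3.1]{CKT}, and it is the
work closest to ours. They introduce the monomial ideal generated by the terms
of a system of generators, and first show that its minimal generators are
indispensable. For the converse they apply this first half to a minimal divisor
of the given monomial, and use the resulting generator to rewrite the others one
at a time. Katsabekis and Ojeda \cite[Proposition 1.5]{KO} use the same steps
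for positively graded pure difference binomial ideals, and Charalambous, Thoma
and Vladoiu \cite[Remark 2.3]{CTV} state the result for all binomial ideals.
Ojeda and Vigneron-Tenorio \cite[Corollary 10]{OV} give a version in terms of
simplicial complexes.

In this paper no system of generators is chosen or modified. We consider instead
{\em all} elements of the ideal in which the given monomial does not occur. They
are cut out by a single linear equation. Hence the question whether they
generate the ideal reduces to the question whether they are closed under
multiplication by the indeterminates, and the answer to that question is the
criterion of \cite{ATY}.

Section \ref{sec:prelim} fixes notation and proves the one fact on toric ideals
that we need. Section \ref{sec:main} contains the proof of the theorem, followed
by the other two characterizations in Section 3 of \cite{ATY}. Arbitrary ideals
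are treated in Section \ref{sec:further} and two examples in Section
\ref{sec:examples}. Section \ref{sec:discussions} compares the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Our terminology is that of \cite{ATY}. Let $k$ be a field and let
$\cA=(\Ba_1,\dots,\Ba_p)$ be a $d\times p$ integer matrix. The {\em toric ideal}
$I_\cA\subset k[\Bu]=k[u_1,\dots,u_p]$ is the kernel of the homomorphism to the
Laurent polynomial ring $k[t_1^{\pm1},\dots,t_d^{\pm1}]$ that sends $\Bu^\Bx$ to
$\Bt^{\cA\Bx}$. For $\Bx\in\mathbb N^p$ put $|\Bx|=\sum_i x_i$ and
$\supp(\Bx)=\{i\mid x_i>0\}$. The unit vectors are $\Be_1,\dots,\Be_p$.

The sets $\cF_\Bt=\{\Bx\in\mathbb N^p\mid\cA\Bx=\Bt\}$ are the {\em fibers}. A
vector $\Bx$ is a {\em 1-element} if it is alone in its fiber, and a
{\em multi-element} otherwise. A {\em binomial} of $I_\cA$ is a difference
$\Bu^\By-\Bu^{\By'}$, where $\By\ne\By'$ lie in one fiber. A polynomial
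{\em contains} $\Bx$ if its coefficient of $\Bu^\Bx$ is nonzero, and a set of
polynomials contains $\Bx$ if one of its members does. Thus $\Bx$ is a
multi-element exactly when some binomial of $I_\cA$ contains it.

As in \cite{ATY}, we assume unless stated otherwise that $\cA$ is
{\em homogeneous}: some linear form takes the value $1$ on every $\Ba_i$. Then
the two terms of a binomial of $I_\cA$ have equal degree.

\subsection{Relevant facts on binomials and Markov bases}

The following lemma is the standard fact that binomials span $I_\cA$
\cite[Lemma 4.1]{St}, with a record of which monomials are used. It does not
need homogeneity.

\begin{lemma}
\label{lem:span}
Each $f\in I_\cA$ is a $k$-linear combination of binomials of $I_\cA$ that
contain only vectors contained in $f$.
\end{lemma}

\begin{proof}
Write $f=\sum_{\By\in S}c_\By\Bu^\By$ with all $c_\By\neq0$. That $f$ lies in
$I_\cA$ means that $\sum_{\By\in S\cap\cF_\Bt}c_\By=0$ for each $\Bt$. Choose
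$\By_\Bt\in S\cap\cF_\Bt$ whenever this set is nonempty. Then
$f=\sum_\Bt\sum_{\By\in S\cap\cF_\Bt}c_\By(\Bu^\By-\Bu^{\By_\Bt})$.
\end{proof}

The rest of this subsection serves only to translate our results into
statistical language. A {\em Markov basis} is a finite set of nonzero integer
vectors $\Bz\in\ker\cA$ such that the steps $\pm\Bz$ connect every fiber. By
\cite{DS}, connectedness is equivalent to the binomials
$\Bu^{\Bz^+}-\Bu^{\Bz^-}$ generating $I_\cA$, where $\Bz^\pm$ are the positive
and negative parts of $\Bz$. Conversely, every system of binomial generators
includes a Markov basis. Indeed, by Hilbert's basis theorem it has a finite
irredundant generating subset. No member of this subset has the form $u_ib$,
since $b\in I_\cA$ would then be generated by members of smaller degree. So each
member has coprime terms and is of the form $\Bu^{\Bz^+}-\Bu^{\Bz^-}$.
Definition \ref{def:ind} below may therefore be read with ``Markov basis'' in
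place of ``system of binomial generators''.

\section{Definition and characterizations of indispensable monomials}
\label{sec:main}

We recall two definitions from \cite{ATY} and prove that they are equivalent.

\begin{definition}
\label{def:ind}
The monomial $\Bu^\Bx$ is indispensable if each system of binomial generators of
$I_\cA$ contains $\Bx$. Otherwise it is dispensable.
\end{definition}

\begin{definition}
A multi-element $\Bx$ is minimal if $\Bx-\Be_i$ is a 1-element for all
$i\in\supp(\Bx)$.
\end{definition}

\begin{theorem}[Theorem 3.1 in \cite{ATY}]
\label{thm:main}
Let $\cA$ be homogeneous. Then $\Bu^\Bx$ is indispensable if and only if $\Bx$
is a minimal multi-element.
\end{theorem}

\begin{proof}
Consider the vector space
\[
H=\{f\in I_\cA\mid f\text{ does not contain }\Bx\}.
\]
By Lemma \ref{lem:span} it is spanned by its binomials, so $\Bu^\Bx$ is
dispensable exactly when $H$ generates $I_\cA$. If $\Bx$ is a 1-element, then
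$H=I_\cA$ and both conditions of the theorem fail. Otherwise $H$ has codimension
one in $I_\cA$, so the ideal that it generates is either $H$ or $I_\cA$. Hence
\begin{align*}
\Bu^\Bx\text{ is indispensable}
&\iff H\text{ is an ideal}\\
&\iff u_ib\in H\text{ for all $i$ and all binomials }b\in H\\
&\iff \text{no binomial in $H$ contains any }\Bx-\Be_i,\ i\in\supp(\Bx)\\
&\iff \Bx-\Be_i\text{ is a 1-element for all }i\in\supp(\Bx).
\end{align*}
The last step holds because a binomial of $I_\cA$ containing $\Bx-\Be_i$ has
degree $|\Bx|-1$, and so lies in $H$ automatically.
\end{proof}

This completes the proof of the main theorem. We now derive the two other
characterizations in Section 3 of \cite{ATY}.

\begin{definition}
A 1-element $\By$ is a minimal $i$-lacking 1-element if $\By+\Be_i$ is a
multi-element and $\By+\Be_i-\Be_j$ is a 1-element for all $j\in\supp(\By)$.
\end{definition}

\begin{corollary}[Theorem 3.2 in \cite{ATY}]
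Let $\cA$ be homogeneous and $\Bx\ne{\bf 0}$. The following are equivalent:
1) $\Bu^\Bx$ is indispensable, 2) $\Bx-\Be_i$ is a minimal $i$-lacking 1-element
for all $i\in\supp(\Bx)$, 3) this holds for at least one $i\in\supp(\Bx)$.
\end{corollary}

\begin{proof}
For each $i\in\supp(\Bx)$ we have $\supp(\Bx)=\{i\}\cup\supp(\Bx-\Be_i)$. So the
condition on $\Bx-\Be_i$ says precisely that $\Bx$ is a minimal multi-element.
\end{proof}

The assumption $\Bx\neq{\bf 0}$ is implicit in \cite{ATY}; without it, 2) would
hold vacuously.

Theorem 3.3 in \cite{ATY} says that a monomial occurring in all lexicographic
reduced Gr\"obner bases is indispensable. The argument given there, which comes
from \cite{OH2}, is already short. We adapt it in order to point out that two
term orders are enough.

\begin{theorem}
\label{thm:gb}
Let $\cA$ be homogeneous, and let $\Omega$ be either
\begin{itemize}
\item[(a)] the set of all lexicographic orders, or
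\item[(b)] the pair formed by the lexicographic order with
$u_1\succ\dots\succ u_p$ and the degree reverse lexicographic order with
$u_p\succ\dots\succ u_1$.
\end{itemize}
Then $\Bu^\Bx$ is indispensable if and only if, for each order in $\Omega$, the
reduced Gr\"obner basis of $I_\cA$ contains $\Bx$.
\end{theorem}

\begin{proof}
If $\By\ne\By'$ have equal degree, then $\Bu^\By\succ\Bu^{\By'}$ for some order
in $\Omega$. In case (a), take as largest indeterminate a $u_j$ with $y_j>y_j'$.
In case (b), the two orders are opposite on each degree.

If some Gr\"obner basis does not contain $\Bx$, then it lies in $H$. So $H$
generates $I_\cA$ and $\Bu^\Bx$ is dispensable. Conversely, suppose that all the
bases in question contain $\Bx$. By Lemma \ref{lem:span}, $\Bx$ is a
multi-element. If some $\Bx-\Be_i$ were also a multi-element, then
$\Bu^{\Bx-\Be_i}$ would be the initial term of a binomial of $I_\cA$ for some
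order in $\Omega$. But a monomial of a reduced Gr\"obner basis is either outside
the initial ideal or a minimal generator of it, and $u_i\Bu^{\Bx-\Be_i}$ would
be neither. Thus $\Bx$ is a minimal multi-element, and Theorem \ref{thm:main}
applies.
\end{proof}

\section{Further properties of indispensable monomials}
\label{sec:further}

The hyperplane $H$ makes sense for any ideal. In that generality one short
computation replaces the comparison of degrees.

\begin{proposition}
\label{prop:general}
Let $I$ be any ideal of $k[\Bu]$. Every generating set of $I$ contains $\Bx$ if
and only if some element of $I$ contains $\Bx$ and no element of $I$ contains
any $\Bx-\Be_i$, $i\in\supp(\Bx)$.
\end{proposition}

\begin{proof}
Let $c_\By\colon I\to k$ be the linear form giving the coefficient of $\Bu^\By$,
with $c_\By=0$ if $\By$ has a negative entry. Then
$c_\Bx(u_if)=c_{\Bx-\Be_i}(f)$. If $c_\Bx=0$, both conditions fail. Otherwise
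$H=\ker c_\Bx$ has codimension one in $I$. As before, every generating set
contains $\Bx$ exactly when $H$ is an ideal, that is, when each $c_{\Bx-\Be_i}$
vanishes on $H$. This means that $c_{\Bx-\Be_i}=\lambda_ic_\Bx$ for some
$\lambda_i\in k$. Such a relation forces $\lambda_i=0$, because it gives
$\lambda_i^nc_\Bx(f)=c_\Bx(u_i^nf)=0$ for all $f\in I$ and $n>x_i$. Hence $H$ is
an ideal exactly when all $c_{\Bx-\Be_i}$ are zero.
\end{proof}

\begin{corollary}
\label{cor:any}
Let $\cA$ be any integer matrix, homogeneous or not. Then $\Bu^\Bx$ is
indispensable in the sense of Definition \ref{def:ind} if and only if $\Bx$ is a
minimal multi-element.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:span}, a generating set of $I_\cA$ not containing $\Bx$ can be
replaced by a system of binomial generators not containing $\Bx$. By the same
lemma, the vectors contained in elements of $I_\cA$ are the multi-elements. Now
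apply Proposition \ref{prop:general}.
\end{proof}

The statement of this corollary is a special case of \cite[Remark 2.3]{CTV}.

\section{Examples}
\label{sec:examples}

\paragraph*{A dispensable monomial in a minimal Markov basis.}
Let
\[
\cA=\begin{pmatrix}1&1&1&1\\0&1&2&2\end{pmatrix},\qquad
I_\cA=\langle u_3-u_4,\ u_2^2-u_1u_3\rangle .
\]
For the monomial $u_2^2$, the hyperplane $H$ is an ideal, since $u_2$ occurs in
no binomial. So $u_2^2$ is indispensable. For the monomial $u_1u_3$, we have
$u_3-u_4\in H$ but $u_1(u_3-u_4)\notin H$. So $H$ is not an ideal, and $u_1u_3$
is dispensable. The two reduced Gr\"obner bases of Theorem \ref{thm:gb}(b) are
\[
\{u_3-u_4,\ u_1u_4-u_2^2\}\quad\text{and}\quad\{u_4-u_3,\ u_2^2-u_1u_3\}.
\]
Their common monomials $u_3,u_4,u_2^2$ are the indispensable ones.

\paragraph*{An infinite fiber.}
Let $p=1$ and $\cA=(0)$, so that $I_\cA=\langle u-1\rangle$. All monomials lie
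in one fiber, and by Corollary \ref{cor:any} only $1$ is indispensable. Indeed
$u$ can be avoided, since $u-1=(u^3-1)-u(u^2-1)$. This ideal is outside the
hypotheses of \cite{CKT}, and their rewriting step does not apply to it as it
stands: it would replace $u-1$ by $u^2-1$, which generates a smaller ideal.

\section{Some discussions}
\label{sec:discussions}

The proof of Theorem \ref{thm:main} uses Lemma \ref{lem:span} and the fact that
no subspace lies strictly between a hyperplane and the whole space. It needs
none of the equivalence classes and spanning trees of \cite{TA,ATY}. The proof
in \cite{CKT} is itself short, and the gain over it lies in the number of steps.
We do without the auxiliary monomial ideal, the descent to a minimal divisor,
and the repeated rewriting of generators, with its check that the unwanted
monomial does not return. We also do not prove one implication in order to use
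it in the other.

The observation that $u_if$ contains $\Bx$ exactly when $f$ contains
$\Bx-\Be_i$ is common to both proofs. In \cite{CKT} it yields one implication,
while the codimension argument lets it yield both. We are not aware of an
earlier use of this argument for indispensable monomials. Theorem
\ref{thm:gb}(b) and Proposition \ref{prop:general} are elementary by-products
and may be known. For computation, the method of \cite{CKT} remains preferable
to Theorem \ref{thm:gb}, since it reads the indispensable monomials from a
single system of generators.

\end{document}
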